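# The Worst-Case Iteration Exponent of Merge-and-Split Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing and Chen build a radio map without location labels by cutting $N$ sequential measurements into $K$ segments with a merge-and-split algorithm. They prove that it terminates but do not bound its number of iterations. This paper determines the worst-case exponent of that number when moves are ranked by the total least-squares cost. For fixed $K\ge3$ and ten-dimensional integer data with $O(K\log N)$ bits per entry, the worst case is $N^{\lfloor (K-1)/2\rfloor}$ up to a logarithmic factor. If $r\le K-2$ boundaries may be relocated at once, the exponent is $\lfloor (K-1)/(r+1)\rfloor$. The lower bound holds from the uniform initialization under every rule for choosing an improving move, on data where all these rules reach the global optimum. For fixed $r$ and $N=120K$, it is exponential in $N$. The data are piecewise constant except for short, precisely chosen transitions. A second example shows that stopping on small progress can lose a factor of order $N/K^2$ in cost when $N\gg K^2$.

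**Index Terms.** Segmentation, merge-and-split, local search, iteration complexity, radio map.

## I. Introduction

When a device walks through $K$ regions without repetition, clustering its received signal strength (RSS) measurements amounts to placing $K-1$ boundaries in a sequence. Xing and Chen [1] do this by repeatedly merging two adjacent segments and splitting one segment. For a piecewise-constant mean and the expected cost, they prove convergence to the true boundaries. They argue for efficiency by comparing the work in one iteration with an exhaustive search over $O(N^{K-1})$ segmentations. That comparison leaves out the number of iterations.

Segmentation methods can be divided into exact and local ones. Dynamic programming [2] is exact and uses $O(KN^2)$ segment-cost evaluations. Local methods relocate one boundary at a time, as in iterative replacement [3], histogram local search [4], and greedy Gaussian segmentation [5]. The evidence for their speed is empirical. The authors of [5] state that they know no upper bound on their number of adjustment passes.

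Exponential lower bounds are known for related clustering heuristics: Lloyd's method [6], the Hartigan–Wong method under a particular pivot rule [7], and single-swap search for weighted discrete $K$-means [8]. These constructions do not require clusters to be intervals of a sequence.

The closest work concerns valued constraint problems on $n$ variables. On a path of constraints, some improving sequence can have length $2^{\Omega(n)}$ [9]. With larger constraints of bounded pathwidth, the same holds for the steepest sequence [10], [11], and even for all sequences from a given start [12]. These results use constant domain sizes, change one variable per step, and choose the constraint tables freely. In segmentation, a boundary has about $N$ positions and can jump over other boundaries, and all segment costs come from one low-dimensional sequence. Two questions therefore remain:

- **Can low-dimensional data force a long run?** There are about $N^2/2$ segment costs but only $O(N)$ numbers with which to control them.
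- **How long is the longest run?** A bound of the form $2^{\Omega(K)}$ says nothing about the dependence on $N$, the large parameter in radio map construction.

We answer both by building a counter whose constraints involve only adjacent boundaries, and realizing it exactly with ten-dimensional partial sums. Our contributions are as follows, where $m=\lfloor (K-1)/(r+1)\rfloor\ge1$:

- For $N\ge120K$, we construct data on which every descent that starts from the uniform segmentation and relocates at most $r$ boundaries per step takes at least $\lfloor N/(60K)\rfloor^m$ steps.
- We show that steepest descent takes at most $(eN/m)^m\,O(K^2\log N)$ steps on integer data of the same dimension and bit length. For arbitrary real data, the last factor is replaced by $O(K^2N^r)$.
- For $r=1$, we construct an equally long plateau, after which the cost falls by a factor $\Omega(N/K^2)$ when $N\gg K^2$.

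To our knowledge, these are the first superpolynomial lower bound and the first tight exponent for boundary relocation in least-squares segmentation. Geometrically weighted chains are a standard device [9]–[12], and Wrochna [13] showed that constraints on adjacent letters can force long reconfigurations of a word. Our upper bound fixes a separating set of variables and counts returns to each of its values. Kaznatcheev [14] uses this principle for Boolean problems with a small vertex cover.

Section II gives the model. Sections III and IV develop the upper and lower bounds, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Segmentation Cost

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$. A segmentation $\boldsymbol\tau$ consists of integers $0=\tau_0<\tau_1<\dots<\tau_K=N$. Its cost is

$$
f(\boldsymbol\tau)=\sum_{k=1}^K c(\tau_{k-1},\tau_k),\qquad c(a,b)=\min_{\boldsymbol\mu}\sum_{a<i\le b}\|\mathbf x_i-\boldsymbol\mu\|^2 .
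$$

Up to a factor $N$, this is the cost in [1, Sec. IV] for zero-dimensional subspaces, equal noise variances, and rectangular windows. If $\mathbf x_i=\mathbf S(i)-\mathbf S(i-1)$, then

$$
f(\boldsymbol\tau)=\sum_{i=1}^N\|\mathbf x_i\|^2-\sum_{k=1}^K\frac{\|\mathbf S(\tau_k)-\mathbf S(\tau_{k-1})\|^2}{\tau_k-\tau_{k-1}}. \tag{1}
$$

The *uniform segmentation* $\tau_k=\lfloor kN/K\rfloor$ is the initialization used in [1].

### B. Merge-and-Split with $r$ Boundaries

An *$r$-neighbor* of $\boldsymbol\tau$ is obtained by deleting at most $r$ interior boundaries and inserting the same number anywhere. An *$r$-descent* moves to an $r$-neighbor of strictly smaller cost until none exists. It is *steepest* if it always chooses an $r$-neighbor of least cost, with ties broken arbitrarily. By *merge-and-split* we mean steepest $1$-descent. Throughout,

$$
r\ge1,\qquad K\ge r+2,\qquad m=\Big\lfloor\frac{K-1}{r+1}\Big\rfloor .
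$$

**Remark 1** (Ranking of the Candidates). Algorithm 1 of [1] finds the best split for each merge. As printed, it then ranks these candidates by a sum proportional to $2f-c(0,\tau_1)-c(\tau_{K-1},N)$. Restoring the two end terms of [1, Prop. 1] gives the ranking by $f$ used here. Our upper bound concerns the ranking by $f$. Remark 3 extends the lower bound to the printed ranking.

## III. Upper Bound via Skeleton Counting

Call $(\tau_{r+1},\tau_{2(r+1)},\dots,\tau_{m(r+1)})$ the *skeleton* of $\boldsymbol\tau$. It cuts the sequence into $m+1$ intervals, each containing at most $r$ further boundaries. Let $\rho_j(\boldsymbol\tau)\ge0$ be the largest cost reduction obtainable by repositioning the boundaries of the $j$th interval within that interval. Put $R=\sum_{j=0}^m\rho_j$.

**Proposition 1** (Contraction). *If $\boldsymbol\tau$ and a later iterate $\boldsymbol\tau'$ of a steepest $r$-descent have the same skeleton, then*

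$$
R(\boldsymbol\tau')\le R(\boldsymbol\tau)-\max_j\rho_j(\boldsymbol\tau)\le\Big(1-\frac1{m+1}\Big)R(\boldsymbol\tau).
$$

*Proof.* See Appendix A. ∎

The descent may leave a skeleton and return to it, but the contraction limits the number of returns.

**Theorem 1** (Upper Bound). *From any initialization, a steepest $r$-descent takes fewer than $\binom{N-1}{m}V$ steps, where one may take*

1. *$V=2+(m+1)\ln(DX^2N^{2r+3})$ if all data entries are integers of absolute value at most $X$, with $X\ge1$;*
2. *$V=1+(m+1)^2N^r$ for arbitrary real data, and more generally for any real-valued segment cost $c$.*

*Proof.* See Appendix A. ∎

## IV. Lower Bound via an Embedded Counter

Fix an integer $q$ with $2\le q\le N/(60K)$, and put

$$
L=N/K,\qquad M=3q,\qquad \gamma=N^{-2},\qquad \varepsilon_k=N^{-2k}.
$$

Thus $L\ge120$ and $M\le L/20$. The number $L$ need not be an integer.

### A. A Counter with Nearest-Neighbor Constraints

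A *state* is a vector $(y_0,\dots,y_K)$ with entries in $\{0,\dots,M-1\}$ and $y_0=y_K=0$. Link $k$ joins $y_{k-1}$ to $y_k$. It has a multiplier $\lambda_k$, a slack $\omega_k$, and a *digit*

$$
d_k=(y_k-\lambda_k y_{k-1})\bmod M .
$$

The pair $(y_{k-1},y_k)$ is *legal* if $d_k\le\omega_k$. A state is legal if all its $K$ pairs are. We use four types of link.

| Type | gear | slip | lock | pin |
|---|---|---|---|---|
| $(\lambda_k,\omega_k)$ | $(q,q)$ | $(1,1)$ | $(1,0)$ | $(0,0)$ |

The links begin with $m$ blocks. Each block consists of a gear, a slip, and $r-1$ locks, in this order. The remaining $K-m(r+1)\ge1$ links are pins.

Legal states correspond bijectively to digit vectors with $0\le d_k\le\omega_k$. The *zero state* has all digits zero, and the *final state* has $d_k=\omega_k$ for all $k$.

In a legal state that is not final, let $k$ be the largest index with $d_k<\omega_k$. A *tick* adds one modulo $M$ to $y_k$ if link $k$ is a gear. If link $k$ is a slip, it adds one modulo $M$ to each of $y_k,\dots,y_{k+r-1}$.

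**Proposition 2** (Slow Progress).

1. *A tick at link $k$ gives a legal state, preserves $d_1,\dots,d_{k-1}$, and raises $d_k$ by one. Repeated ticks lead to the final state.*
2. *A sequence of legal states that starts at zero and changes at most $r$ variables per step needs at least $q^m$ steps to reach $y_1=q$. In particular, it needs that many to reach the final state.*

*Proof.* See Appendix B. ∎

Each block behaves like a wheel that turns $q$ times as fast as its predecessor. Its position is stored in $r+1$ variables, so a change of $r$ variables cannot make it skip ahead.

We next express the links by tables that reward large digits and penalize illegal pairs.

**Proposition 3** (Low-Rank Tables). *For each link $k$ there is a table*

$$
P_k(y,y')=u_k(y')-2\langle\boldsymbol\phi_k(y),\boldsymbol\psi_k(y')\rangle,
$$

*with $|u_k|\le1$ and with $\boldsymbol\phi_k,\boldsymbol\psi_k$ in the unit disk of $\mathbb R^2$, such that $P_k=\gamma\varepsilon_kd_k$ on legal pairs and $P_k\le-\gamma$ on all other pairs.*

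*Proof.* See Appendix C. ∎

The rank does not grow with $q$, and this keeps the dimension of the data fixed.

### B. Embedding the Counter in Ten Dimensions

Represent the value $y$ of variable $k$ by the boundary position

$$
t_k(y)=\lfloor kL\rfloor+y, \tag{2}
$$

where only $y=0$ is used for $k=0$ and $k=K$. These positions are the *knots*. The knots of variable $k$ form the *window* $\mathcal T_k$. The *offset* $p=t_k(y)-kL$ satisfies $|p|\le L/20$.

Decompose $\mathbb R^{10}$ orthogonally into a four-dimensional space with orthonormal basis $\mathbf e_0,\dots,\mathbf e_3$ and three planes $E_0,E_1,E_2$, each identified with $\mathbb R^2$. Indices of $\mathbf e$ are read modulo $4$, and indices of $E$ modulo $3$.

For the knot $t=t_k(y)$, let $u=u_k(y)$. Let $\mathbf z$ be the sum of $\boldsymbol\psi_k(y)$ placed in $E_k$ and $\boldsymbol\phi_{k+1}(y)$ placed in $E_{k+1}$. Here $u_0$, $\boldsymbol\psi_0$, and $\boldsymbol\phi_{K+1}$ are zero. Define

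$$
\delta=p+\frac{u}{4L},\qquad v=\delta^2+\frac{\|\mathbf z\|^2}{2}-\frac u4,\qquad \sigma=\frac L2-\sqrt{\frac{L^2}{4}-v},
$$

$$
\mathbf S(t)=L\mathbf e_k+(\sigma-\delta)\mathbf e_{k-1}+(\sigma+\delta)\mathbf e_{k+1}+\mathbf z. \tag{3}
$$

Interpolate $\mathbf S$ linearly between consecutive knots, and set $\mathbf x_i=\mathbf S(i)-\mathbf S(i-1)$. With

$$
h(a,b)=\|\mathbf S(b)-\mathbf S(a)\|^2-2L(b-a),
$$

equation (1) becomes

$$
f(\boldsymbol\tau)=\sum_i\|\mathbf x_i\|^2-2N-G(\boldsymbol\tau),\qquad G(\boldsymbol\tau)=\sum_{k=1}^K\frac{h(\tau_{k-1},\tau_k)}{\tau_k-\tau_{k-1}}. \tag{4}
$$

**Proposition 4** (Exact Embedding). *The construction is well defined, and $1\le\|\mathbf x_i\|^2\le11$ for all $i$. For knots in consecutive windows,*

$$
h\big(t_{k-1}(y),t_k(y')\big)=P_k(y,y').
$$

*Every other pair of integers $0\le a<b\le N$ has $h(a,b)\le-\gamma$. These statements remain true if, for $0<k<K$, the positions (2) are replaced by any distinct integers with offsets $|p|\le L/20$.*

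*Proof.* See Appendix D. ∎

The proposition covers every segment, including those created when a boundary jumps to a distant part of the sequence.

### C. Convergence and Iteration Count

Call a segmentation *legal* if $\tau_k=t_k(y_k)$ for all $k$ and some legal state $y$. The uniform segmentation corresponds to the zero state. Put $\Gamma=N^{-2K-2}$.

**Lemma 1** (Cost Separation). *Every illegal segmentation costs at least $\Gamma$ more than every legal one. Every tick lowers the cost by at least $\Gamma$.*

*Proof.* See Appendix E. ∎

A descent therefore cannot leave the counter, and it cannot stop before the counter finishes.

**Theorem 2** (Lower Bound). *Let $K\ge r+2$, and let $q$ be an integer with $2\le q\le N/(60K)$. There is a sequence of $N$ vectors in $\mathbb Z^{10}$, with entries of absolute value at most $N^{2K+6}$, such that:*

1. *The optimal segmentation is unique, and every $r$-descent from the uniform segmentation ends there.*
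2. *Every such descent takes at least $q^m$ steps.*
3. *The sequence is constant on each uniform segment, except for the $3q-1$ samples following each interior boundary.*

*Proof.* See Appendix E. ∎

For $r=1$, $q=2$, and $N=120K$, five transitional samples per boundary already force $2^{\lfloor(K-1)/2\rfloor}=2^{\Omega(N)}$ iterations. Taking $q$ as large as possible and applying Theorem 1 with $X=N^{2K+6}$ gives the main result.

**Corollary 1** (Exact Exponent). *Let $T_r(N,K)$ be the largest number of steps of a steepest $r$-descent on sequences in $\mathbb Z^{10}$ with entries of absolute value at most $N^{2K+6}$. For $K\ge r+2$ and $N\ge120K$,*

$$
\Big\lfloor\frac{N}{60K}\Big\rfloor^m\le T_r(N,K)\le\Big(\frac{eN}{m}\Big)^m O(K^2\log N).
$$

*For fixed $K$, the worst case is therefore between $\Omega(N^m)$ and $O(N^m\log N)$.*

For odd $K$, the exponent of merge-and-split is exactly half that of exhaustive search. For fixed $K\ge7$, its worst-case iteration count grows faster than the total work of dynamic programming.

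**Remark 2** (Noise). Adding independent $\mathcal N(\mathbf 0,s^2\mathbf I)$ noise changes the expected cost of every segmentation by the same constant $Ds^2(N-K)$. Theorem 2 thus holds for the expected (proxy) cost used in [1] at every noise level. The transitional samples place the example outside the exact model of [1, Thm. 1], and it does not contradict that theorem. For the empirical cost, our proof tolerates only perturbations of norm $N^{-2K-4}$ per sample before scaling. We make no claim about typical noisy data.

**Remark 3** (The Printed Ranking). For $r=1$ and $K\ge5$, use one pin, then $\lfloor(K-3)/2\rfloor$ blocks, and then at least two pins. The proofs are unchanged apart from a shift of indices. All legal segmentations now share their first and last segments. Each candidate in Algorithm 1 of [1] costs no more than the current segmentation, because a split can undo the merge. The candidates are therefore legal, and the two rankings of Remark 1 agree on them. Hence the printed algorithm takes at least $q^{\lfloor(K-3)/2\rfloor}$ iterations.

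### D. Effect of Early Stopping

The steps in Theorem 2 are tiny, which suggests stopping once progress falls below a tolerance. A modified example shows that this can be expensive.

**Theorem 3** (Plateau). *Let $r=1$ and $K\ge3$, and let $q$ be an integer with $2\le q\le N/(60K)$. There is a sequence in $\mathbb R^{10}$ on which merge-and-split, started from the uniform segmentation, takes at least $q^m$ iterations. During the first $q^m$ iterations, the cost is at least $N^2/(400K^2)-3N$ and falls by at most $2N^{-4}$ in total. The final cost is at most $11N$.*

*Proof.* See Appendix F. ∎

## V. Conclusion

For fixed $K$ and ten-dimensional integer data with $O(K\log N)$ bits per entry, least-squares merge-and-split has worst-case iteration exponent $\lfloor(K-1)/2\rfloor$. Relocating $r$ boundaries changes the exponent to $\lfloor(K-1)/(r+1)\rfloor$. From the uniform initialization, no fixed $r$ and no rule for choosing improving moves gives termination in time polynomial in $N$ and $K$, even when the global optimum is reached. We have not settled dimensions below ten, or whether the extra factor $N^r$ in Theorem 1 is needed for data of unbounded precision.

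## Appendix A: Proofs of Proposition 1 and Theorem 1

The cost is additive over the intervals cut out by the skeleton. Hence $f-R$ is the least cost among segmentations with that skeleton, and it depends on the skeleton alone.

Optimizing one interval gives an $r$-neighbor. The steepest step from $\boldsymbol\tau$ therefore lowers $f$ by at least $\max_j\rho_j(\boldsymbol\tau)\ge R(\boldsymbol\tau)/(m+1)$. Later steps lower $f$ further, which proves Proposition 1.

There are at most $\binom{N-1}{m}$ skeletons, so it suffices to show that at most $V$ iterates share one. At most one of these has $R=0$, since $f$ strictly decreases.

*Case 1: integer data.* Here $R\le f\le NDX^2$. Each $c(a,b)$ is an integer multiple of $1/(b-a)$, and $\rho_j$ is a difference of two sums of at most $r+1$ such numbers. A positive $R$ is therefore at least $N^{-2(r+1)}$. By Proposition 1, at most $1+(m+1)\ln(DX^2N^{2r+3})$ iterates with the given skeleton have $R>0$.

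*Case 2: arbitrary costs.* For a fixed skeleton, $\rho_j$ takes at most $N^r$ values, so $\max_j\rho_j$ takes at most $(m+1)N^r$ values. Iterates at which this maximum equals a given $w>0$ have $w\le R\le(m+1)w$. By Proposition 1, their values of $R$ differ by at least $w$. There are thus at most $m+1$ of them. ∎

## Appendix B: Proof of Proposition 2

*Part 1.* The tick preserves the earlier digits and raises $d_k$ by one. Before the tick, all later digits equal their slacks.

If link $k$ is a gear, the only other change is that the following slip digit falls from $1$ to $0$. If link $k$ is a slip, the locks of its block are preserved, and link $k+r$ is a pin or a gear. A pin digit is unaffected, and a gear digit falls from $q$ to $0$. The new state is legal in every case.

The digit vector increases lexicographically, so repeated ticks end at the final state.

*Part 2.* For a legal state, let $g_i\in\{0,\dots,q\}$ and $s_i\in\{0,1\}$ be the gear and slip digits of block $i$. Define the integers

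$$
W_0=0,\qquad U_i=qW_{i-1}+g_i,\qquad W_i=U_i+s_i .
$$

By induction, the first variable of block $i$ is congruent to $U_i$ modulo $M$. Its other $r$ variables are congruent to $W_i$.

Take two legal states that differ in at most $r$ variables, and mark the second by primes. We claim that $|W_i'-W_i|\le1$ for all $i$. This holds for $i=0$. If it holds for $i-1$, then

$$
|U_i'-U_i|\le2q<M,\qquad |W_i'-W_i|\le2q+1<M .
$$

One of the $r+1$ variables of block $i$ is unchanged. One of these two differences is therefore divisible by $M$, and hence is zero. Since $W_i'-W_i=U_i'-U_i+s_i'-s_i$, the claim follows.

Finally, $W_m=0$ in the zero state. If $y_1=q$, then $U_1=q$, and $W_i\ge U_i\ge qW_{i-1}$ gives $W_m\ge q^m$. ∎

## Appendix C: Proof of Proposition 3

Write $\varepsilon=\varepsilon_k$, and note that $\varepsilon M\le1$. We construct a table

$$
Q(y,y')=A_0(y')+\langle\boldsymbol\phi(y),\mathbf w(y')\rangle
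$$

that equals $\varepsilon d_k$ on legal pairs and is at most $-1$ elsewhere. It will satisfy $\|\boldsymbol\phi\|\le1$, $|A_0|\le M^2$, and $\|\mathbf w\|\le5M^2$. Since $M\le N/60$, the choices $P_k=\gamma Q$, $u_k=\gamma A_0$, $\boldsymbol\phi_k=\boldsymbol\phi$, and $\boldsymbol\psi_k=-\gamma\mathbf w/2$ then suffice.

*Case 1: gears and pins.* Set $Q=\varepsilon d_k$ on legal pairs and $Q=-1$ elsewhere. Because $M=3q$, this depends on $y$ only through $y\bmod3$. Let $\boldsymbol\phi(y)$ consist of the indicators of $y\equiv1$ and $y\equiv2$ modulo $3$. Take $A_0=Q(0,y')$ and $\mathbf w=(Q(1,y')-A_0,\;Q(2,y')-A_0)$. The bounds follow from $|Q|\le1$.

*Case 2: locks and slips.* Put $j=y'-y$. For a lock, take $Q=-j^2$. For a slip, take

$$
Q=\begin{cases}-j(j-1)+\varepsilon j,& y'\ge1,\\[2pt] -y(M-1-y)+\varepsilon y/(M-1),& y'=0.\end{cases}
$$

The legal pairs are $j\in\{0,1\}$ in the first line and $y\in\{0,M-1\}$ in the second. On them, $Q=\varepsilon d_k$. Elsewhere the first term is at most $-2$ and the second is at most $1$.

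In each case $Q=A_0+A_1y+A_2y^2$, where the coefficients depend on $y'$ and satisfy $|A_0|\le M^2$, $|A_1|\le2M$, and $|A_2|=1$. Take $\boldsymbol\phi(y)=\frac12(y/M,\,y^2/M^2)$ and $\mathbf w=(2MA_1,\,2M^2A_2)$. ∎

## Appendix D: Proof of Proposition 4

Apart from the end knots $0$ and $N$, we use only that the knots are distinct integers with $|p|\le L/20$. Recall that $L\ge120$, $|u|\le1$, and $\|\mathbf z\|^2\le2$.

### 1. Size Estimates

We have $|\delta|\le0.051L$ and $|v|\le0.003L^2$. The square root defining $\sigma$ is therefore real and at least $0.49L$. It follows that $|\sigma|\le|v|/(0.99L)\le0.004L$.

Put $\alpha=\sigma-\delta$ and $\beta=\sigma+\delta$. From $\sigma^2+v=L\sigma$ we obtain

$$
\alpha^2+\beta^2+\|\mathbf z\|^2=2L\sigma+u/2. \tag{5}
$$

The right side is at most $0.008L^2+1/2\le L^2/100$, so

$$
\|\mathbf S(t)-L\mathbf e_k\|\le L/10\qquad(t\in\mathcal T_k). \tag{6}
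$$

### 2. Knots in Consecutive Windows

Equation (5) and $2L\delta=2Lp+u/2$ give

$$
\begin{aligned}
\alpha^2+(L-\beta)^2+\|\mathbf z\|^2&=L^2-2Lp,\\
(L-\alpha)^2+\beta^2+\|\mathbf z\|^2&=L^2+2Lp+u .
\end{aligned}
$$

Let $t=t_{k-1}(y)$ and $t'=t_k(y')$, with primes marking the quantities of $t'$. The vectors $\mathbf e_{k-2},\dots,\mathbf e_{k+1}$ are orthonormal, and the only plane used by both $\mathbf z$ and $\mathbf z'$ is $E_k$. Hence

$$
\begin{aligned}
\|\mathbf S(t')-\mathbf S(t)\|^2
&=\alpha^2+(L-\alpha')^2+(L-\beta)^2+\beta'^2+\|\mathbf z-\mathbf z'\|^2\\
&=2L(L+p'-p)+u_k(y')-2\langle\boldsymbol\phi_k(y),\boldsymbol\psi_k(y')\rangle .
\end{aligned}
$$

Since $t'-t=L+p'-p$, this proves $h(t,t')=P_k(y,y')$.

### 3. Other Pairs of Knots

Suppose $t<t'$ lie in one window, and put $\ell=t'-t\in[1,L/10]$. Then $0.99\ell\le\delta'-\delta\le1.01\ell$, and

$$
|v'-v|\le(0.102L)(1.01\ell)+1.5\le0.12L\ell .
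$$

Thus $|\sigma'-\sigma|\le|v'-v|/(0.98L)\le0.13\ell$. The squared distance between $\mathbf S(t)$ and $\mathbf S(t')$ equals $2(\sigma'-\sigma)^2+2(\delta'-\delta)^2+\|\mathbf z'-\mathbf z\|^2$. Its last term is at most $8$, so

$$
\ell^2\le\|\mathbf S(t')-\mathbf S(t)\|^2\le11\ell^2\le1.1L\ell. \tag{7}
$$

In particular, $h(t,t')\le-1$.

For knots in different windows, (6) gives $\|\mathbf S(t')-\mathbf S(t)\|\le1.62L$. If the windows are not consecutive, then $t'-t\ge1.9L$, and $h(t,t')\le(1.62^2-3.8)L^2\le-1$.

If the windows are consecutive, the distance is also at least $1.21L$, while $0.9L\le t'-t\le1.1L$. Together with (7), this shows that every linear piece of $\mathbf S$ has squared slope in $[1,11]$. This proves the bound on $\|\mathbf x_i\|^2$.

### 4. Endpoints That Are Not Knots

We have shown that $h(t,t')\le\gamma$ for all knots $t\le t'$. Let $a<b$ be integers that are not both knots.

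*Case 1: both lie strictly between the same consecutive knots $t<t'$.* With $\ell=b-a$ and $\ell_0=t'-t$,

$$
h(a,b)=\frac{\ell}{\ell_0}h(t,t')-\ell(\ell_0-\ell)\|\mathbf x_a\|^2\le\gamma-1 .
$$

*Case 2: otherwise.* If $a$ is a knot, set $\tilde a=a$. If $a$ lies strictly between consecutive knots $t<t'$, let $\tilde a\in\{t,t'\}$ be random with mean $a$. In the latter case $\mathbb E\,\mathbf S(\tilde a)=\mathbf S(a)$, and

$$
\mathbb E\|\mathbf S(\tilde a)-\mathbf S(a)\|^2=(a-t)(t'-a)\|\mathbf x_a\|^2\ge1 .
$$

Define $\tilde b$ in the same way, independently. Then $\tilde a\le\tilde b$, and

$$
h(a,b)=\mathbb E\,h(\tilde a,\tilde b)-\mathbb E\|\mathbf S(\tilde a)-\mathbf S(a)\|^2-\mathbb E\|\mathbf S(\tilde b)-\mathbf S(b)\|^2\le\gamma-1. \tag{8}
$$

Since $\gamma-1\le-\gamma$, the proof is complete. ∎

## Appendix E: Proofs of Lemma 1 and Theorem 2

### 1. Proof of Lemma 1

Call a segment *legal* if its endpoints are $t_{k-1}(y)$ and $t_k(y')$ for a legal pair of some link $k$. A segmentation with only legal segments starts in $\mathcal T_0$ and advances one window at a time, so it is legal.

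A legal segment of link $k$ has length $\Delta\ge0.9L$ and digit $d\le q\le\Delta/2$. Its contribution to $G$ is $\gamma\varepsilon_kd/\Delta\in[0,\gamma\varepsilon_k]$. By Proposition 4, any other segment contributes at most $-\gamma/N$. Consequently,

$$
0\le G\le2N^{-4}\ \ \text{if }\boldsymbol\tau\text{ is legal},\qquad G\le\frac{\gamma K}{N^2}-\frac\gamma N\le-\frac{\gamma}{2N}\ \ \text{otherwise}. \tag{9}
$$

By (4), this proves the first statement.

A tick at link $k$ preserves the first $k-1$ segments. It moves $\tau_k$ either one place to the right or some distance to the left. The length $\Delta$ of segment $k$ thus grows by at most one, and its contribution increases by at least

$$
\gamma\varepsilon_k\Big(\frac{d+1}{\Delta+1}-\frac d\Delta\Big)=\gamma\varepsilon_k\frac{\Delta-d}{\Delta(\Delta+1)}\ge\frac{\gamma\varepsilon_k}{2N}.
$$

The later segments stay legal, so together they lose at most $\gamma\sum_{j>k}\varepsilon_j\le2\gamma\varepsilon_k/N^2$. Since $k\le K-1$, the net gain is at least $\gamma\varepsilon_k/(3N)\ge\Gamma$. ∎

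### 2. Proof of Theorem 2

First we make the data integral. For fixed $\boldsymbol\tau$, the quantity $\sqrt f$ is the norm of an orthogonal projection of the data, and $f\le11N$. Perturbing each sample by a vector of norm at most $\xi=N^{-2K-4}$ therefore changes $f$ by at most

$$
2\sqrt{11}\,N\xi+N\xi^2\le8N\xi<\Gamma/2 .
$$

Rounding all entries to the nearest multiples of $N^{-2K-5}$ is such a perturbation. Multiplying by $N^{2K+5}$ then gives integers of absolute value at most $N^{2K+6}$. By Lemma 1, legal segmentations remain strictly cheaper than illegal ones, and ticks remain strictly improving.

Ticks lead from every legal state to the final state, so the final state gives the unique optimum. An $r$-descent from the uniform segmentation stays legal. It cannot stop before the final state, because a tick moves at most $r$ boundaries. This proves part 1.

The windows are disjoint, so legal $r$-neighbors differ in at most $r$ variables. Proposition 2 gives part 2.

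Finally, $\mathbf S$ is linear between windows, and rounding maps equal samples to equal samples. This gives part 3. ∎

## Appendix F: Proof of Theorem 3

Move the knot $t_1(q)$ to $t^*=\lceil0.95L\rceil$, keep the other knots, and apply (3). Proposition 4 still holds. Call the knots other than $t^*$ *ordinary*. Every ordinary knot of $\mathcal T_1$ exceeds $t^*$ by at least $L/20-2\ge L/30$.

Now add one more knot, which is not ordinary, by setting

$$
\mathbf S(t^*-1)=\mathbf S(t^*)-\frac L{20}\mathbf e_1 ,
$$

and interpolate linearly on $[0,t^*-1]$. This creates a spike $\mathbf x_{t^*}=(L/20)\mathbf e_1$. The new piece has displacement of norm between $1.16L$ and $1.67L$, over a length between $0.94L$ and $0.95L$. Hence all other samples still satisfy $1\le\|\mathbf x_i\|^2\le11$.

We check that $h\le-1$ on the pair formed by $t^*-1$ and any ordinary knot $t$.

*Case 1: $t\in\mathcal T_0\cup\mathcal T_2$.* The $\mathbf e_1$-coordinate of $\mathbf S(t^*)$ is $L$, and that of $\mathbf S(t)$ is at most $L/10$ by (6). Replacing $t^*$ by $t^*-1$ lowers the squared distance by at least $0.09L^2-L^2/400$. Thus $h\le\gamma-0.0875L^2+2L\le-1$.

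*Case 2: $t\in\mathcal T_1$.* The vectors $\mathbf S(t)$ and $\mathbf S(t^*)$ have equal $\mathbf e_1$-coordinates. With $\ell=t-t^*\ge L/30$, inequality (7) bounds the squared distance by $1.1L\ell+L^2/400\le1.2L\ell$. Thus $h\le-0.8L\ell\le-1$.

*Case 3: $t\in\mathcal T_k$ with $k\ge3$.* Here $h\le(1.67^2-3.8)L^2\le-1$.

Consider a segment with at least one ordinary endpoint. If its other endpoint is not a knot, then (8) applies, since it averages only over pairs containing the ordinary endpoint. Hence every segment with an ordinary endpoint is legal or has $h\le-\gamma$.

A legal segmentation with $y_1\ne q$ has only ordinary boundaries. Every segment of a $1$-neighbor therefore has an ordinary endpoint, and (9) holds for all these neighbors. The tick calculation of Appendix E also still applies, because the tick into $y_1=q$ moves $\tau_1$ to the left.

The descent thus remains legal and continues until $y_1=q$. By Proposition 2, this takes at least $q^m$ iterations. By (4) and (9), the cost during this time is at least $L^2/400-3N$ and varies by at most $2N^{-4}$.

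Once $y_1=q$, we have $\tau_1=t^*$. Moving $\tau_2$ to $t^*-1$ isolates the spike and gives a cost of at most $\sum_{i\ne t^*}\|\mathbf x_i\|^2\le11N$. The descent is steepest, so its final cost is at most $11N$. ∎
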